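\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Unremovable Watermarks Are Equivalent to\\ Statistical-to-Computational Gaps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Can a watermark resist an adversary who knows the task, the released model and even the key? For tasks that depend smoothly on a Gaussian input, we prove that this is possible if and only if the task has a statistical-to-computational gap. The proof chains watermark removers into an algorithm that solves the task from scratch. For softmax models with diverse outputs and a secret key, we show that an explicit watermark protects essentially the whole gap.
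\end{abstract}

\section{Introduction}

A watermark is a statistical signal that the owner of a large language model (LLM) plants in its output, so that a text can later be traced to the model. Such a signal is of little use if it can be erased for free. The difficulty is greatest for open source models, where the user controls the weights and the code, and may have the training data as well.

In this paper the adversary is told everything. It knows the task, which may be a prompt, a reward function or a training set. It can evaluate the quality of any text, and it holds both the released model and the watermarking key. With unlimited time it would solve the task by itself, so only computation separates it from the owner. We ask for three properties.
\begin{itemize}
\item {\bf Soundness:} A text written without reference to the key is rarely flagged, even if it comes from the unwatermarked model.
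\item {\bf Completeness:} The watermarked model writes good texts, and they are flagged.
\item {\bf Unremovability:} Every text that a bounded adversary can produce is either flagged or worse than the watermarked texts by a definite \emph{margin}.
\end{itemize}
The adversary is not confined to edits of a given text. It may fine-tune, distill, change the architecture or start over.

Abdalla and Vershynin \cite{AV} suggested that statistical-to-computational gaps could be a source of unremovability, and they placed a hard estimation problem inside their watermark. We use instead the gap of the \emph{task itself}, that is, the difference between the quality the owner can reach and the quality a bounded algorithm can reach alone. Such a gap is clearly necessary, for otherwise the adversary has no need of the model. We prove that, for a broad class of tasks, it is also sufficient.

\subsection{Related Work}

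Most LLM watermarks change the sampling step \cite{KGW,CGZ}, which an open source user can simply replace. Christ, Gunn, Malkin and Raykova \cite{CGMR} add a secret Gaussian vector to the biases of the last layer; see also \cite{BSR}. Their unremovability theorem assumes that the adversary's posterior on the original model is Gaussian, so it does not cover a model that can be recomputed from public data. The guarantee in \cite{AV} is computational, but it concerns the estimation of a hidden sparse mean and does not bound the probability of evading the detector. Both works keep the key secret.

Public detection appears much harder. Fairoze et al.\ \cite{Fairoze} note that no image watermark is known to resist removal in the white-box setting. Milis et al.\ \cite{Milis} find experimentally that a transparent detector makes current LLM watermarks easy to remove. Positive results are known for special cryptographic programs, using obfuscation \cite{CHNVW}.

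Two general results are close to ours. Zhang et al.\ \cite{Zhang} remove any watermark, given a quality oracle and a rapidly mixing random walk on good outputs. We grant the quality oracle, and we show that on a smooth Gaussian task with a gap no efficient attack can defeat all schemes. G{\l}uch et al.\ \cite{Gluch} prove that every classification task admits a backdoor watermark, an adversarial defense or a transferable attack. Our main theorem also has a win-win form, but its only alternative to a watermark is that the task is easy.

Our tools have known origins. Detection by correlation with a Gaussian key is taken from \cite{AV,BSR,CGMR}, and marking a model through its training input goes back at least to \cite{Sablay}. The rotation of two Gaussian vectors is the Maurey--Pisier interpolation \cite{Pisier}, also used in overlap gap arguments \cite{Gamarnik,GJK}. Section~\ref{sec:closed} uses the planting trick \cite{ACO}, in the spirit of Juels and Peinado \cite{JP}. The main new ingredient is the use of watermark removers to carry a solution along the interpolation.

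\subsection{Main Contributions}

We model the task as a Gaussian vector $g$, and the quality of a text $x$ as an arbitrary function $Q(x,g)$ with curvature at most $L$ in $g$. Nothing is assumed about the dependence on $x$ or about the inner workings of the model.

Our main result is Theorem~\ref{thm:main}. Together with its converse, it says that, up to an explicit change in the computational budget,
\begin{equation}\label{eq:informal}
\frac{(\text{gap})^2}{40L}\;\le\;\text{best margin of an unremovable watermark}\;\le\;\text{gap}.
\end{equation}
The lower bound holds with a public key, and the upper bound holds even with a secret one. When the gap has the same order as $L$, the change in budget is polynomial, and unremovable watermarks exist exactly when there is a gap (Corollary~\ref{cor:iff}). The square in \eqref{eq:informal} cannot be avoided by reductions that handle texts as black boxes (Proposition~\ref{prop:square}).

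The scheme of Theorem~\ref{thm:main} is not explicit. It comes from an arms race, in which the owner builds each successful attack into the next scheme, and we prove that the race ends after $O(L/\text{gap})$ rounds.

For rewards that are linear in $g$ we also give explicit schemes, which need one training run. With a public key, we obtain a margin as soon as the owner outperforms bounded algorithms by a factor larger than two (Proposition~\ref{prop:explicit}). With a secret key and a softmax model with diverse outputs, the loss of quality is negligible, and an unflagged text is essentially no better than what the adversary could have written without the model (Theorem~\ref{thm:softmax}).

\subsection{Roadmap}

Section~\ref{sec:formulation} defines the tasks and the detector. Section~\ref{sec:closed} treats the closed setting, in which the key is secret and one text is released. Section~\ref{sec:open} treats the open setting and contains the main theorem. Technical proofs are collected in the appendix.

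\section{The Hypothesis Testing Formulation}\label{sec:formulation}

Let $\X$ be the set of possible outputs, which we call texts. A \emph{task} is a vector $g\sim N(0,I_n)$, and $Q(x,g)$ is the quality of $x\in\X$ for this task. Gradients are always taken in $g$, and we normalize $Q$ so that
\begin{equation}\label{eq:lip}
\|\nabla Q(x,g)\|_2\le 1\qquad\text{for all }x,g.
\end{equation}
We say that $Q$ is \emph{$(L,\eta)$-smooth} if, for independent $g,G\sim N(0,I_n)$, with probability at least $1-\eta$ we have, for all $x\in\X$ and $\theta\in\R$,
\begin{equation}\label{eq:smooth}
Q(x,g\cos\theta-G\sin\theta)\ge Q(x,g)-\theta\ip{\nabla Q(x,g)}{G}-\frac{L\theta^2}{2}.
\end{equation}

\begin{lemma}[Examples of smooth tasks]\label{lem:examples}
The following functions satisfy \eqref{eq:lip} and are smooth.
\begin{enumerate}[(a)]
\item (Reward models.) Let $\X$ be finite and $Q(x,g)=Q_0(x)+\ip{g}{\phi(x)}$, where $Q_0$ is any function and $\phi$ is any embedding with $\|\phi(x)\|_2\le1$. One can take $L=2\sqrt{\log|\X|}$ and $\eta=1/|\X|$.
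\item (Network training.) Let $g=(z_1,\ldots,z_N)$ with $z_i\in\R^D$ and $D\le N$. Let $x$ be a network whose first layer $A_x$ satisfies $\|A_x\|_F\le1$, and let $Q(x,g)=-N^{-1/2}\sum_i\ell_{x,i}(A_xz_i)$. If the functions $\ell_{x,i}$ have gradients and Hessians of operator norm at most $1$, one can take $L=20\sqrt N$ and $\eta=e^{-N}$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:examples}. For texts of $N$ tokens over a fixed dictionary, both the reward in (a) and $L$ live on the scale $\sqrt N$. We call the task \emph{linear} if it is as in (a) with $Q_0=0$.

Programs may be randomized, may use real arithmetic and Gaussian samples, and may contain hard-wired data. A program has \emph{cost} $T$ if its size plus its running time is at most $T$. We only use that programs can be composed with a constant factor overhead, and we write $C$ for absolute constants. There are three kinds of participants.
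\begin{itemize}
\item A \emph{model} of cost $T$ is a training procedure, which may be arbitrarily expensive, that turns $g$ into a program of cost $T$ that writes a text.
\item A \emph{scratch algorithm} is a program, chosen independently of $g$, that reads $g$ and writes a text. It may contain weights trained for unrelated tasks. This is the usual notion of a non-uniform algorithm.
\item A \emph{watermarking scheme} is a model whose training also uses a key $G\sim N(0,I_n)$, independent of $g$. The trained program is released.
\end{itemize}
Any of these \emph{reaches $v$ with probability $s$} if its text $x$ satisfies $\P\{Q(x,g)\ge v\}\ge s$.

The detector has to test the following hypotheses.
\begin{itemize}
\item $H_0$: Given $g$, the text is independent of the key.
\item $H_a$: The text has high quality and was obtained from the release by a program of bounded cost.
\end{itemize}
All our schemes use Algorithm~\ref{alg:detect}. A text is \emph{flagged} if the algorithm returns True.

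\begin{algorithm}
\caption{Watermark Detection}\label{alg:detect}
\begin{algorithmic}
\Require The text $x$, the task $g$, the key $G$ and a tolerance $\delta$.
\State Compute $Z(x)=\ip{\nabla Q(x,g)}{G}$ and $\tau=\sqrt{2\log(1/\delta)}$.
\State Return True if $Z(x)\ge\tau$, and False otherwise.
\end{algorithmic}
\end{algorithm}

\begin{proposition}[Soundness]\label{prop:sound}
Under $H_0$, the text is flagged with probability at most $\delta$.
\end{proposition}

\begin{proof}
Under $H_0$, the key is independent of $(x,g)$. Given this pair, $Z(x)$ is a centered Gaussian of variance at most $1$ by \eqref{eq:lip}. Hence $\P\{Z(x)\ge\tau\}\le e^{-\tau^2/2}=\delta$.
\end{proof}

\begin{remark}[Linear tasks]
For a linear task $Z(x)=\ip{\phi(x)}{G}$, so the detector needs neither the task nor the model. If $\phi$ records the token at each position, then $Z$ is a multiple of the statistic $\sum_jG_j(x_j)$ of \cite{AV}.
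\end{remark}

Throughout, for an angle $t\in[0,\pi/2]$, we use the orthogonal change of variables
\begin{equation}\label{eq:rotation}
\begin{aligned}
U&=g\cos t+G\sin t, &\qquad g&=U\cos t+H\sin t,\\
H&=g\sin t-G\cos t, & G&=U\sin t-H\cos t.
\end{aligned}
\end{equation}
The vectors $U$ and $H$ are again independent standard Gaussians.

\section{Closed Setting}\label{sec:closed}

\subsection{The watermarking scheme}

In this section the task is linear. Fix $t\in(0,\pi/2)$. The \emph{rotation scheme} trains the given model on $U$ in place of $g$.

\begin{proposition}[Completeness]\label{prop:complete}
Suppose that the model reaches $r$ with probability $1-s$, and that $r\sin t\ge2\tau$. With probability at least $1-s-2\delta$, the text written by the rotation scheme is flagged and has quality at least $r\cos t-\tau$.
\end{proposition}

\begin{proof}
The text $x$ is independent of $H$. So with the stated probability, $\ip{U}{\phi(x)}\ge r$ and $|\ip{H}{\phi(x)}|\le\tau$. By \eqref{eq:rotation}, this gives $Q(x,g)\ge r\cos t-\tau$ and $Z(x)\ge r\sin t-\tau\ge\tau$.
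\end{proof}

We apply the scheme to the softmax rule over whole texts,
\begin{equation}\label{eq:softmax}
\mu_U(x)=\frac{\nu(x)\,e^{\beta\ip{U}{\phi(x)}}}{W(U)},
\end{equation}
where $\nu$ is an arbitrary base language model, $\beta>0$, and $W(U)$ is the normalizing constant. This distribution maximizes the expected reward penalized by relative entropy with respect to $\nu$. The owner releases one sample $x\sim\mu_U$ and keeps $G$ secret. The adversary receives $(g,x)$, so it knows the unwatermarked distribution $\mu_g$ exactly, although it may be unable to sample from it.

\subsection{Unremovability}

The relevant parameter is the similarity of two answers to the same task:
\begin{equation*}
\Lambda\coloneqq\frac{\beta^2}{2}\,\E\ip{\phi(x)}{\phi(\tilde x)},
\end{equation*}
where $x$ and $\tilde x$ are independent samples from $\mu_U$ given $U$.

\begin{theorem}[Unremovability for softmax models]\label{thm:softmax}
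Suppose that an adversary $R(g,x)$ writes an unflagged text of quality at least $v$ with probability $s$. Then a scratch algorithm, which adds a hard-wired vector to its input and calls $R$ once, reaches $v-2\tau\cot t$ with probability $s-\delta-\sqrt{\Lambda/2}$.
\end{theorem}

\begin{proof}
We compare the true experiment with a planted one. In the latter, $x$ is drawn from its marginal distribution and $U=U_0+\beta\phi(x)$, where $U_0$ is an independent standard Gaussian. In both experiments $H$ is independent of $(x,U)$, and $g,G$ are given by \eqref{eq:rotation}.

By \eqref{eq:softmax}, the true law of $U$ given $x$ has density proportional to $1/W$ with respect to $N(\beta\phi(x),I_n)$. The Gaussian log-Sobolev inequality \cite{Gross} states that a law with density proportional to $e^{-\psi}$ with respect to a translate of $N(0,I_n)$ has relative entropy at most $\frac12\E\|\nabla\psi\|_2^2$, the expectation being under that law. Here $\nabla\log W(U)=\beta\sum_y\mu_U(y)\phi(y)$. Averaging over $x$, we find that the relative entropy of the true experiment with respect to the planted one is at most
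\[
\tfrac12\E\|\nabla\log W(U)\|_2^2=\Lambda .
\]
By Pinsker's inequality, the adversary succeeds in the planted experiment with probability at least $s-\sqrt{\Lambda/2}$.

In the planted experiment,
\[
g=g_0+\beta\cos t\,\phi(x),\qquad G=G_0+\beta\sin t\,\phi(x),
\]
where $x,g_0,G_0$ are independent and $g_0,G_0\sim N(0,I_n)$. The scratch algorithm has $x$ hard-wired. On input $g_0$, it forms $g$ and returns $y=R(g,x)$. Setting $K=\ip{\phi(x)}{\phi(y)}$, we have
\[
Z(y)=\beta K\sin t+\ip{G_0}{\phi(y)},\qquad Q(y,g_0)=Q(y,g)-\beta K\cos t .
\]
Since $y$ is independent of $G_0$, we have $\ip{G_0}{\phi(y)}\ge-\tau$ except with probability $\delta$. If this holds and $y$ is unflagged, then $\beta K\sin t\le2\tau$. Therefore $Q(y,g_0)\ge Q(y,g)-2\tau\cot t$.
\end{proof}

The hypothesis that $\Lambda$ is small holds for a standard hard landscape.

\begin{lemma}[The $p$-spin reward]\label{lem:pspin}
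Fix $p\ge5$ and $0<b<1/\sqrt2$. Let $\nu$ be uniform on $\X=\{-1,1\}^N$, let $\phi(x)=N^{-p/2}x^{\otimes p}$ and let $\beta=b\sqrt N$. Then $\Lambda\to0$ as $N\to\infty$.
\end{lemma}

The proof is in Appendix~\ref{app:pspin}.

\begin{remark}[The whole gap is protected]
In this example take $t=N^{-1/4}$ and $\tau=\log N$. The planted experiment shows that, with probability $1-o(1)$, the released text is flagged and has quality $(b-o(1))\sqrt N$, as it would without the watermark. By Theorem~\ref{thm:softmax}, an adversary who evades detection gains only $O(N^{1/4}\log N)$ from having seen the text. For any $\gamma>0$ and large enough $p$, stable algorithms cannot reach $\gamma\sqrt N$ \cite{GJK}. Such overlap gap barriers are the standard evidence of hardness for these problems \cite{Gamarnik,HS}.
\end{remark}

\section{Open Setting}\label{sec:open}

From now on the adversary receives the task $g$, the key $G$, the released program and one text written by that program.

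\subsection{The watermarking scheme}

For independent $U,H\sim N(0,I_n)$, consider the tasks
\[
g_t\coloneqq U\cos t+H\sin t,\qquad 0\le t\le\pi/2 .
\]
A \emph{$t$-solver} is a procedure, of arbitrary expense, that sees only $U$ and produces a program $P$. The program reads $H$ and writes a text. The solver reaches $v$ with probability $s$ if $\P\{Q(P(H),g_t)\ge v\}\ge s$, and its cost is the cost of $P$. A model is a $0$-solver that ignores $H$. At the other end $g_{\pi/2}=H$, so a $\pi/2$-solver is a scratch algorithm.

Every $t$-solver defines a watermarking scheme of the same quality. Given $g$ and $G$, compute $U$ and $H$ from \eqref{eq:rotation}, so that $g=g_t$. Produce $P$ from $U$, and release it together with its input $H$. The rotation scheme is the case in which $P$ is the model trained on $U$.

\subsection{Unremovability}

We begin with the case in which the rotation scheme already works.

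\begin{proposition}[Large gaps]\label{prop:explicit}
Let the task be linear and the model arbitrary. Suppose that an adversary for the rotation scheme writes an unflagged text of quality at least $v$ with probability $s$. Then a scratch algorithm that runs the released program and the adversary once reaches $v\sin t-\tau$ with probability $s$.
\end{proposition}

\begin{proof}
Hard-wire $U$ and the program trained on it. On input $H$, form $g$ and $G$ by \eqref{eq:rotation} and run the adversary. Whenever its text $y$ is unflagged and has quality at least $v$,
\[
Q(y,H)=Q(y,g)\sin t-Z(y)\cos t\ge v\sin t-\tau .\qedhere
\]
\end{proof}

Suppose that the model reaches $r$, that scratch algorithms cannot reach $r_0$, and that $\tau$ is small compared with both. By Propositions~\ref{prop:complete} and~\ref{prop:explicit}, watermarked texts have quality about $r\cos t$, while unflagged texts stay below about $r_0/\sin t$. If $r_0\ll r$, a small angle protects almost all of the quality. But if $r\le2r_0$, these bounds give nothing for any angle. Our main theorem handles small gaps and nonlinear tasks.

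\begin{theorem}[A watermark or a scratch algorithm]\label{thm:main}
Let $Q$ satisfy \eqref{eq:lip} and be $(L,\eta)$-smooth. Let $0<\Delta\le L$ and set
\[
k\coloneqq\lceil 6L/\Delta\rceil,\qquad m\coloneqq\frac{\Delta^2}{40L}.
\]
Let $S\ge1$, and let $\delta,s\in[e^{-m^2/16},1/4]$ satisfy $\eta\le s^{3k^2}$. Suppose that a model of cost $T$ reaches $r$ with probability $1/2$, where $T$ is at least $n$ and at least the cost of evaluating $Q$. Put $T_*\coloneqq T\,(CSs^{-3k^2})^{k+1}$. Then at least one of the following holds.
\begin{enumerate}[(a)]
\item There is a watermarking scheme, of some cost $T'\in[T,T_*]$, that reaches some $v\ge r-\Delta$ with probability $1-2s$, and such that the text $y$ of every adversary of cost $ST'$ satisfies
\[
\P\{Q(y,g)\ge v-m\text{ and }y\text{ is not flagged}\}\le2s .
\]
\item There is a scratch algorithm of cost $T_*$ that reaches $r-\Delta$ with probability $1-2s$.
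\end{enumerate}
In both cases the construction uses the training procedure as a black box, at most $s^{-3k^2(k+1)}$ times.
\end{theorem}

The scheme in (a) is sound by Proposition~\ref{prop:sound}. It is also complete. Indeed, the adversary who returns the text it was given shows that this text is flagged with probability at least $1-4s$.

The idea is that $Z(y)$ is the rate at which $y$ loses quality when the task $g_t$ rotates further away from $U$. So an unflagged text survives a rotation by a small angle $\alpha$ at a loss of order $L\alpha^2$, up to the small term $\tau\alpha$. If the watermark can be removed after each of $k$ rotations by $\alpha=\pi/(2k)$, the total loss from rotating is of order $L/k$, and we arrive at a task that is independent of $U$.

We need two lemmas. Both use the notation of the theorem, with $\alpha\coloneqq\pi/(2k)$, and concern solvers of cost $T'\ge T$.

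\begin{lemma}[Removal advances the angle]\label{lem:step}
Let $t+\alpha\le\pi/2$, and consider the scheme defined by a $t$-solver of cost $T'$. Suppose that an adversary of cost $ST'$ writes an unflagged text of quality at least $w$ with probability at least $2s$. Then there is a $(t+\alpha)$-solver of cost $CST'$ that reaches $w-\tau\alpha-L\alpha^2/2$ with probability $s$.
\end{lemma}

\begin{proof}
Given $U$, produce the program $P$ of the $t$-solver. The new program contains $U$, $P$ and the adversary, so it does not depend on $H$. On input $H$, it computes $g=g_t$ and $G=U\sin t-H\cos t$, runs $P(H)$, and gives the adversary its inputs. It returns the adversary's text $y$.

The adversary's view has the same distribution as in an attack on the scheme. Moreover, $g$ and $G$ are independent standard Gaussians, and $g_{t+\alpha}=g\cos\alpha-G\sin\alpha$. By \eqref{eq:smooth}, except with probability $\eta$,
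\[
Q(y,g_{t+\alpha})\ge Q(y,g)-\alpha Z(y)-\frac{L\alpha^2}{2}.
\]
When the adversary succeeds, $Q(y,g)\ge w$ and $Z(y)<\tau$. The claim follows since $2s-\eta\ge s$.
\end{proof}

An adversary may succeed on only a small fraction of the tasks, whereas the next scheme has to work on almost all of them.

\begin{lemma}[Amplification]\label{lem:amplify}
If a $t$-solver of cost $T'$ reaches $w$ with probability $s$, then there is a $t$-solver of cost $Cs^{-3k^2}T'$ that reaches $w-m-L\alpha^2/2$ with probability $1-2s$. It uses at most $s^{-3k^2}$ runs of the first solver.
\end{lemma}

The proof is in Appendix~\ref{app:amplify}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Set $a\coloneqq m+L\alpha^2/2$ and $r_j\coloneqq r-j(2a+\tau\alpha)$. We first check that
\begin{equation}\label{eq:budget}
r_j-a\ge r-\Delta\qquad\text{for }0\le j\le k .
\end{equation}
It suffices to take $j=k$, for which the loss is $(2k+1)a+\pi\tau/2$. We have $6\le 6L/\Delta\le k\le7L/\Delta$, and $\tau\le m/\sqrt8$ by the assumption on $\delta$. Hence
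\[
(2k+1)\frac{L\alpha^2}{2}\le\frac{13\pi^2L}{48k}\le\frac\Delta2,
\qquad
(2k+1)m+\frac{\pi\tau}{2}\le(2k+2)m\le\frac{16Lm}{\Delta}=\frac{2\Delta}{5}.
\]
This proves \eqref{eq:budget}.

Assume that (a) fails. We show by induction that for $j=0,\ldots,k$ there is a $j\alpha$-solver that reaches $r_j$ with probability $s$. For $j=0$, take the model.

Given such a solver with $j<k$, Lemma~\ref{lem:amplify} yields a $j\alpha$-solver that reaches $v\coloneqq r_j-a$ with probability $1-2s$. Let $T'$ be the cost of the scheme it defines. Each round of the induction multiplies the cost by at most $CSs^{-3k^2}$, so $T'\le T_*$. Also $v\ge r-\Delta$ by \eqref{eq:budget}. Since (a) fails, some adversary of cost $ST'$ writes an unflagged text of quality at least $v-m$ with probability greater than $2s$. Lemma~\ref{lem:step} now gives a $(j+1)\alpha$-solver that reaches
\[
v-m-\tau\alpha-\frac{L\alpha^2}{2}=r_{j+1}
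\]
with probability $s$. This completes the induction.

Finally, apply Lemma~\ref{lem:amplify} to the solver with $j=k$. Since $k\alpha=\pi/2$, the result is a scratch algorithm of cost $T_*$. It reaches $r_k-a\ge r-\Delta$ with probability $1-2s$, which is (b). The number of training runs grows only in the amplification steps, and there are at most $k+1$ of them.
\end{proof}

\subsection{Equivalence and Sharpness}

Consider a sequence of tasks indexed by $N$, with $\X$ finite. Assume that $n$, the length of a text and the cost of evaluating $Q$ and $\nabla Q$ are polynomial in $N$. Assume also that $Q$ satisfies \eqref{eq:lip} and is $(O(\sqrt N),e^{-\Omega(N)})$-smooth, as in Lemma~\ref{lem:examples}. A probability is \emph{negligible} if it is $N^{-\omega(1)}$.

\begin{corollary}[Equivalence]\label{cor:iff}
The following statements are equivalent.
\begin{enumerate}[(i)]
\item (Gap.) There are $r=r(N)$ and $c>0$ such that, for all large $N$, we have $\P\{\max_xQ(x,g)\ge r\}\ge1/2$, while scratch algorithms of polynomial cost do not reach $r-c\sqrt N$ with probability $1/2$.
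\item (Watermark.) There are $v=v(N)$, $c'>0$ and a scheme with negligible $\delta$ which releases a text of quality at least $v$, except with negligible probability. Every adversary of polynomial cost, given the task, the key and the text, has negligible probability of writing an unflagged text of quality at least $v-c'\sqrt N$.
\end{enumerate}
Moreover, (i) follows even if (ii) holds only with a secret key and with some other sound detector.
\end{corollary}

\begin{proof}
Assume (i), and let $B(N)$ be the least cost of a scratch algorithm that reaches $r-c\sqrt N$ with probability $1/2$. Since algorithms are non-uniform, $B(N)=N^{\omega(1)}$. Take the model that hard-wires a maximizer of $Q(\cdot,g)$, and let $\Delta=c\sqrt N$, enlarging $L$ if necessary. Then $k=O(1)$ and $m=\Omega(\sqrt N)$. Let $S=1/s=1/\delta$ be superpolynomial, but at most $N^{\log N}$ and small enough that $T_*<B(N)$. For large $N$, Theorem~\ref{thm:main} applies and alternative (b) is excluded. Run the scheme from (a) and release its text. This gives (ii).

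Assume (ii). A scratch algorithm is an adversary whose text satisfies $H_0$, so this text is flagged with negligible probability. Hence it has quality at least $v-c'\sqrt N$ with negligible probability. Thus (i) holds with $r=v$ and $c=c'$.
\end{proof}

\begin{remark}[A gap from a cryptographic assumption]
Let $f$ be an efficiently computable permutation of $\{0,1\}^N$ that programs of polynomial cost invert with probability at most $2^{-cN}$. Let $E$ be an efficient small-bias code, viewed as a map to unit vectors with pairwise inner products $o(1)$, and put $\phi(x)=E(f(x))$. By Gaussian comparison and concentration, the optimum is $(1-o(1))\sqrt{2N\log2}$ with high probability. Suppose that a scratch algorithm $R$ reaches $v>0$ with probability $1/2$. By a change of measure, $R(g+vE(y))$ inverts a uniform $y$ with probability
\[
2^{-N}\,\E\, e^{vQ(R(g),g)-v^2/2}\ge2^{-N-1}e^{v^2/2}.
\]
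So $v^2\le2((1-c)N+1)\log2$ if $R$ has polynomial cost, and (i) holds.
\end{remark}

We next show that the square in \eqref{eq:informal} is needed for arguments like ours. The proof of Theorem~\ref{thm:main} only evaluates texts and passes them between subroutines. It therefore remains valid when programs are restricted in how they may create texts.

Fix $\kappa\in(0,1/10]$. Let a text be a pair $(z,h)$, where $z\in\R^n$ is a unit vector and $h\in[0,1]$, and put
\[
Q((z,h),g)=(1-\kappa+\kappa h)\ip{g}{z}.
\]
Training may create any text. A program may contain polynomially many texts, may write any text with $h=0$, and may turn a text $(z,h)$ that it holds into any $(z',h')$ with $h'\le h-\|z-z'\|_2$. It has no other way to obtain texts. The second derivative in \eqref{eq:smooth} is bounded by $\|g\|_2+\|G\|_2$, so we may take $L=4\sqrt n$ and $\eta=2e^{-n/2}$.

\begin{proposition}[The square is necessary]\label{prop:square}
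In this restricted model, the optimal quality is $\|g\|_2$, and with probability $1-o(1)$ a scratch algorithm has quality at most $(1-\kappa)\|g\|_2$. Yet if any scheme, with any detector that is sound with tolerance $\delta$, reaches $v$ with probability $1-s$, then an adversary without the key writes an unflagged text of quality at least $v-\kappa^2\|g\|_2$ with probability at least $1-s-\delta$.
\end{proposition}

Here the gap is about $\kappa\sqrt n$, and no margin exceeds about $\kappa^2\sqrt n$. The proof is in Appendix~\ref{app:square}.

\begin{remark}[Practical considerations]
The overhead in Theorem~\ref{thm:main} is polynomial only for fixed $L/\Delta$, and its degree is large. Theorem~\ref{thm:softmax} and Proposition~\ref{prop:explicit} have no such overhead. Each task needs a fresh key, since expensive computation on another task with the same key would depend on $H$. We do not address forgery. Finally, Gaussian tasks are a modelling assumption, and we make no claim that the tasks given to present LLMs satisfy it.
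\end{remark}

\appendix

\section{Proof of Lemma~\ref{lem:examples}}\label{app:examples}

By Taylor's formula, \eqref{eq:smooth} holds whenever the second derivative of $\theta\mapsto Q(x,g\cos\theta-G\sin\theta)$ is bounded by $L$ in absolute value for all $x$ and $\theta$.

In case (a), the gradient is $\phi(x)$, and the second derivative is bounded by $(\ip{g}{\phi(x)}^2+\ip{G}{\phi(x)}^2)^{1/2}$. This exceeds $L$ with probability at most $e^{-L^2/2}=|\X|^{-2}$. A union bound over $\X$ gives the claim.

In case (b), the gradient with respect to each $z_i$ has norm at most $N^{-1/2}$, which gives \eqref{eq:lip}. View $g$ and $G$ as $D\times N$ matrices, and let $\sigma$ be the operator norm of the $2D\times N$ matrix obtained by stacking them. The matrix $Y=g\cos\theta-G\sin\theta$ and its derivative $Y'$ have operator norm at most $\sigma$, and $Y''=-Y$. Writing $Y_i$ for the columns, the second derivative is bounded by
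\[
\frac1{\sqrt N}\sum_{i=1}^N\big(\|A_xY_i\|_2+\|A_xY_i'\|_2^2\big)
\le\|A_xY\|_F+\frac{\|A_xY'\|_F^2}{\sqrt N}\le\sigma+\frac{\sigma^2}{\sqrt N}.
\]
By \cite[Theorem II.13]{DS}, $\sigma\le\sqrt N+\sqrt{2D}+u$ except with probability $e^{-u^2/2}$. For $u=\sqrt{2N}$ this gives $\sigma\le4\sqrt N$, and the bound is at most $20\sqrt N$. \qed

\section{Proof of Lemma~\ref{lem:pspin}}\label{app:pspin}

Write $q=\ip{x}{\tilde x}/N$, so that $\ip{\phi(x)}{\phi(\tilde x)}=q^p\le q^2$. Let $\E_0$ denote expectation for independent uniform $x,\tilde x$. Under this law $\sqrt Nq$ is a normalized Rademacher sum, so $\E_0e^{\lambda Nq^2}\le(1-2\lambda)^{-1/2}$ for $0\le\lambda<1/2$. Fix $c>0$ with $b^2+c<1/2$.

The variable $\overline W=e^{-\beta^2/2}W(U)$ satisfies $\E\overline W=1$ and $\E\overline W^2=\E_0e^{b^2Nq^p}=O(1)$. By the Paley--Zygmund inequality, $\P\{\overline W\ge1/2\}$ is bounded away from zero. Since $\log\overline W$ is a $b\sqrt N$-Lipschitz function of $U$, Gaussian concentration gives
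\[
\P\{\log\overline W<-N^{0.55}\}\le e^{-\Omega(N^{0.1})}.
\]
Now let $x,\tilde x$ be drawn from $\mu_U$, and put $\varepsilon=N^{-0.21}$. Bounding the denominators in \eqref{eq:softmax} from below and then integrating over $U$, we get
\begin{align*}
\P\{|q|>\varepsilon,\ \log\overline W\ge-N^{0.55}\}
&\le e^{2N^{0.55}}\,\E_0\big[e^{b^2Nq^p}\mathbf 1_{\{|q|>\varepsilon\}}\big]\\
&\le e^{2N^{0.55}-cN^{0.58}}\,\E_0e^{(b^2+c)Nq^2}.
\end{align*}
Therefore $\Lambda\le\frac{b^2N}{2}\big(N^{-0.21p}+e^{-\Omega(N^{0.1})}\big)$, which tends to zero for $p\ge5$. \qed

\section{Proof of Lemma~\ref{lem:amplify}}\label{app:amplify}

We use Borell's reverse hypercontractivity \cite{Borell,MORSS}. If $X,X'$ are standard Gaussian vectors with correlation $\rho\in(0,1)$ and $f_1,f_2\ge0$, then $\E f_1(X)f_2(X')\ge\|f_1\|_{1-\rho}\|f_2\|_{1-\rho}$. For functions with values in $[0,1]$ we have $f_i^{1-\rho}\ge f_i$, and therefore
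\begin{equation}\label{eq:borell}
\E f_1(X)f_2(X')\ge(\E f_1\cdot\E f_2)^{1/(1-\rho)}.
\end{equation}

Let $X=(U,H)$ and $g=g_t$. Let $f(X)$ be the conditional probability, given $X$, that the text of the solver has quality at least $w$. Thus $\E f\ge s$. One \emph{trial} is the following experiment. Draw an independent copy $X''=(U'',H'')$ of $X$, and set
\[
X'=(U',H')=X\cos\alpha+X''\sin\alpha .
\]
Run the solver on $U'$ to obtain a program $P'$, and let $y=P'(H')$. Call the trial \emph{good} if $Q(y,g)\ge w-m-L\alpha^2/2$.

\medskip
\noindent\emph{Step 1: from the perturbed task to the true one.}
Put $g'=U'\cos t+H'\sin t$, define $g''$ from $X''$ in the same way, and let $\xi=g''\cos\alpha-g\sin\alpha$. Then $g=g'\cos\alpha-\xi\sin\alpha$. The vector $\xi$ is a standard Gaussian and a function of $X''\cos\alpha-X\sin\alpha$, so it is independent of $(X',y)$. Applying \eqref{eq:smooth} to the pair $(g',\xi)$, we have, except with probability $\eta$,
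\[
Q(y,g)\ge Q(y,g')-\alpha\ip{\nabla Q(y,g')}{\xi}-\frac{L\alpha^2}{2}.
\]
By \eqref{eq:lip} and the assumption $m^2\ge16\log(1/s)$,
\[
\P\{\alpha\ip{\nabla Q(y,g')}{\xi}>m\}\le e^{-m^2/(2\alpha^2)}\le s^{32k^2/\pi^2}\le s^{3k^2}.
\]
Set $\lambda\coloneqq s^{2k^2}$. We conclude that the probability that $Q(y,g')\ge w$ while the trial is not good is at most $2s^{3k^2}\le\lambda/2$.

\medskip
\noindent\emph{Step 2: almost every task has a chance.}
Let $F(X)$ be the conditional probability, given $X$, that the trial is good, and let $\mathcal B=\{F<\lambda/2\}$. Suppose that $\P\{X\in\mathcal B\}\ge s$. Since $k\ge6$, we have $1-\cos\alpha\ge1/k^2$. So \eqref{eq:borell} with $\rho=\cos\alpha$ gives
\[
\P\{X\in\mathcal B,\ Q(y,g')\ge w\}=\E\,\mathbf 1_{\mathcal B}(X)f(X')\ge s^{2k^2}=\lambda .
\]
By Step 1, $\E\,\mathbf 1_{\mathcal B}(X)F(X)\ge\lambda/2$, which contradicts the definition of $\mathcal B$. Hence $\P\{X\in\mathcal B\}<s$.

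\medskip
\noindent\emph{Step 3: repetition.}
Perform $M=\lceil2\lambda^{-1}\log(1/s)\rceil\le s^{-3k^2}$ trials, independent given $X$, and return the text with the largest value of $Q(\cdot,g)$. For $X\notin\mathcal B$, the probability that no trial is good is at most $e^{-M\lambda/2}\le s$. The total failure probability is thus at most $2s$.

It remains to see that this procedure is a $t$-solver. The vectors $U''$ and the programs $P'$ of all trials are generated from $U$ alone. The new program stores these programs and $U$. On input $H$, it draws the vectors $H''$, runs the stored programs, computes $g$ and selects the best text. Its cost is at most $CMT'$. \qed

\section{Proof of Proposition~\ref{prop:square}}\label{app:square}

Let $e=g/\|g\|_2$. The optimum $\|g\|_2$ is attained at $(e,1)$.

The texts $(z_i,h_i)$ contained in a scratch algorithm are independent of $g$, so $\max_i|\ip{z_i}{e}|=o(1)$ with probability $1-o(1)$. By the triangle inequality, any text $(z,h)$ with $h>0$ that the algorithm can write satisfies $\|z-z_i\|_2\le1$ for some $i$. The component of $z$ orthogonal to $z_i$ then has norm at most $\sqrt3/2$, so $\ip{z}{e}\le\sqrt3/2+o(1)\le1-\kappa$. Texts with $h=0$ also have quality at most $(1-\kappa)\|g\|_2$. This proves the first claim.

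Now suppose that the adversary is given a text $(z,h)$ of quality at least $v$, and let $u=\|z-e\|_2$. The quality of this text is $(1-\kappa+\kappa h)(1-u^2/2)\|g\|_2$. The adversary can write $(e,h')$ for every $0\le h'\le\max(h-u,0)$. The best of these texts has quality at least
\[
(1-\kappa+\kappa h-\kappa u)\|g\|_2\ge v+(0.45u^2-\kappa u)\|g\|_2\ge v-\kappa^2\|g\|_2 .
\]
Let $h_*$ be the least $h'\in[0,1]$ for which $(e,h')$ has quality at least $v-\kappa^2\|g\|_2$, with $h_*=1$ if there is none. We have shown that, with probability at least $1-s$, the text $(e,h_*)$ has this quality and the adversary can write it. This text is a function of $g$ alone, so by soundness it is flagged with probability at most $\delta$. \qed

\end{document}
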